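\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\def\RR{\mathbb R}
\def\KK{\mathbb K}
\def\F{\mathcal F}
\def\G{\mathcal G}
\def\D{\mathcal D}
\def\U{\mathcal U}
\def\W{\mathcal W}
\def\dd{\,\mathrm d}

\title{Robust Contracting with Private Risk Attitudes:\\ How Large Must the Contract Space Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the reinsurance problem of Backhoff-Veraguas, Beissner and Horst, with an atomless state space and tight priors, when the agent's utility function is private as well as his belief. Let $\lambda$ be an infinite cardinal. We prove that all problems whose beliefs have $L^1$-density character at most $\lambda$ admit an optimal deterministic mechanism if and only if the claims on every non-null event have density character greater than $\lambda$. Any two different strictly concave risk attitudes suffice for necessity. In particular, all problems with a compact type space are solvable exactly when the contract space is nowhere weakly metrizable. On the Lebesgue interval, existence can fail even with a single prior. That failure is exceptional: with a single prior and a generic belief of the principal about the state, every optimal randomized mechanism is deterministic for almost all types. With two priors, existence can fail for an open set of such beliefs.
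\end{abstract}

\section{Introduction}

We consider risk sharing between an uninformed principal and an agent who privately knows his belief about the state of the world and his utility function. The principal may entertain several priors about these characteristics, and she has variational preferences as in \cite{MMR}. If the agent's utility function $u$ is known, Backhoff-Veraguas, Beissner and Horst \cite{BBH} show that an optimal mechanism exists, whatever the underlying probability space. They treat the utility level $u(x)$, instead of the claim $x$, as the contract. This makes the agent's preferences linear, at the price of a weakly compact contract space that need not be metrizable. However, no change of variables linearizes two different risk attitudes at once, and private risk aversion is a standard concern in insurance \cite{LM,APV}. We therefore ask: on which contract spaces does the existence theorem survive when $u$ is private?

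Our main result, Theorem \ref{thm:main}, answers this question for atomless state spaces. Existence holds for all sets of beliefs of a given infinite dimension if and only if the claims on every non-null event form a space of strictly larger dimension. Here dimension means density character in $L^1$. The condition is necessary for every fixed pair of different strictly concave risk attitudes, already with constant endowments. In \cite{BBH}, nonmetrizability is an obstacle, and integrability requirements make large type spaces go together with small contract spaces. With private risk attitudes there is a second constraint, which points the other way. For compact type spaces, nonmetrizability on every non-null event is exactly what guarantees existence. For type spaces that are merely bounded, no atomless state space guarantees it.

The Lebesgue interval and Wiener space fail this condition, so we also ask how common non-existence is. The answer depends on ambiguity. For a principal with a single prior and a generic belief about the state, every optimal randomized mechanism is deterministic for almost all types (Theorem \ref{thm:generic}). With two priors, non-existence can persist under all small perturbations of her belief (Proposition \ref{prop:example}).

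Earlier existence theorems for adverse selection rely on a compact set of contracts on which the agent's utility is continuous, or permit randomization; see \cite{Page,Balder,KRS,CZ,BBH}. It is well known that randomization can relax incentive constraints, because these make the Lagrangian non-concave \cite{AS,Strausz,GL}. On an atomless state space this alone is no threat to existence: with finitely many types, every lottery can be replaced by an equivalent contingent claim \cite{DWW}. Our sufficiency proof combines the theorem of \cite{BBH} with the infinite-dimensional form of this purification argument \cite{Podczeck,KS,HSS}. Rich probability spaces are known to be necessary for general existence theorems in large games \cite{KS} and in nonconvex variational problems \cite{Sagara}, and cardinal conditions like ours appear in extensions of Lyapunov's theorem \cite{GP}. Those necessity results are free to design the payoff functions. Here the utility functions are given, concave and state-independent, and the obstruction has to be produced by the incentive constraints.

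Section \ref{sec:example} sets up the model and gives an example. Section \ref{sec:results} states the general results, Section \ref{sec:app} applies them, and Section \ref{sec:concl} discusses their scope. The known results that we use are listed in Appendix \ref{app:A}. The main proofs are in Appendix \ref{app:B}.

\section{A Motivating Example}\label{sec:example}

Throughout, $(\Omega,\F,Q)$ is an atomless probability space, $E$ is the expectation under $Q$, and $L^p=L^p(Q)$. We identify beliefs with their densities and put
\[
\D:=\{h\in L^\infty: h>0\text{ a.s.},\ E[h]=1\},
\]
with the $L^\infty$-norm topology. Let $\U$ be the set of continuous, strictly increasing, concave functions $\RR_+\to\RR$, with the topology of locally uniform convergence.

\subsection{A reinsurance model with private risk attitudes}

The agent and the principal have endowments $e_a,e_p\in L^1_+$, with $e:=e_a+e_p>0$ a.s. A contract specifies the agent's final wealth, so the contract space is
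\[
X:=\{x\in L^1:0\le x\le e\}.
\]
The type space is a non-empty set $\Theta\subset\D\times\U$. The principal has a belief $\rho\in\D$ about the state and a utility function $v\in\U$, normalized by $v(0)=0$. For $\theta=(h,u)$ the payoffs are
\[
U(\theta,x):=E[h\,u(x)],\qquad V_\rho(x):=E[\rho\,v(e-x)].
\]
The last formula defines $V_\rho$ for every $\rho\in L^\infty$. By concavity, $V_\rho$ is bounded on $X$.

A mechanism $x:\Theta\to X$ is \emph{feasible} if $\theta\mapsto V_\rho(x_\theta)$ is Borel and
\[
U(\theta,x_\theta)\ge U(\theta,e_a),\qquad U(\theta,x_\theta)\ge U(\theta,x_{\theta'})\qquad\text{for all }\theta,\theta'\in\Theta .
\]
Let $\KK$ be a non-empty set of tight Borel probability measures on $\Theta$, called \emph{priors}, and let $\alpha:\KK\to\RR_+$. The \emph{reinsurance problem} is to maximize
\begin{equation}\label{eq:J}
J(x):=\inf_{\kappa\in\KK}\Big\{\int_\Theta V_\rho(x_\theta)\dd\kappa(\theta)+\alpha(\kappa)\Big\}
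\end{equation}
over feasible mechanisms. The supremum is its \emph{value} and a maximizer is a \emph{solution}. This is the model of \cite[Section 2.1]{BBH}, with $u$ made part of the type.

\subsection{A problem without a solution}

Let $Q$ be Lebesgue measure on $[0,1]$, and let $A=[0,2/3]$, $B=(2/3,1]$, $e_a=1_B$ and $e_p=1_A$. Take
\[
v(z)=u_1(z)=z,\qquad u_2(z)=\min\{2z,(1+2z)/3\}.
\]
Let $g_1,g_2,\dots$ be the non-constant Walsh functions of $A$, extended by zero to $B$. They take the values $\pm1$ on $A$, and together with $1_A$ they form an orthogonal basis of $L^2(A)$. There is one risk-neutral type $\theta_*=(1,u_1)$, and there are risk-averse types $(h,u_2)$ for
\[
h\in H:=\{1\}\cup\{1\pm2^{-n-1}g_n:n\ge1\}.
\]
This type space is compact, and every reservation utility equals $1/3$. The principal has two priors. The first is $\kappa_0=\delta_{\theta_*}$, with penalty $1/4$. The second, $\kappa_1$, has penalty $0$, is concentrated on the risk-averse types and charges each of them.

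\begin{proposition}\label{prop:example}
Let $\rho_0=\frac34 1_A+\frac32 1_B$. If $\rho\in\D$ and $\|\rho-\rho_0\|_\infty<1/10$, this problem has no solution.
\end{proposition}

\begin{proof}
Put $p=E[\rho1_A]$, so that $p<3/5$. The contract $x^\circ=\frac14 1_A$ gives utility $1/3$ to every risk-averse type. For $h\in H$ we have $\frac25h<\rho<\frac65h$ on $A$ and $\rho>\frac65h$ on $B$. Hence $x^\circ$ minimizes $\rho x-\frac35hu_2(x)$ state by state, and
\[
V_\rho(x)\le 1-\tfrac p4-\tfrac35\big(E[hu_2(x)]-\tfrac13\big)\qquad(x\in X,\ h\in H).
\]
So $J\le1-p/4$, and equality requires that all risk-averse types get utility exactly $1/3$. The contract $x$ of $\theta_*$ then satisfies
\[
E[hu_2(x)]\le\tfrac13\le E[x]\qquad(h\in H).
\]
Since $u_2(z)>z$ on $(0,1)$, the case $h=1$ forces $x=1_S$ with $Q(S)=1/3$. The other cases give $E[g_n1_S]=0$ for all $n$. Thus $1_S$ is constant on $A$, and so $S=B$. But then $\kappa_0$ yields $p+1/4<1-p/4$. The bound is therefore not attained.

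Now give $1_{\{g_n=1\}}$ to $\theta_*$ and to $(1+2^{-n-1}g_n,u_2)$, and give $x^\circ$ to all other types. By orthogonality this is feasible. As $n\to\infty$, the payoff under $\kappa_1$ tends to $1-p/4$. Since $E[\rho g_n]\to0$, the penalized payoff under $\kappa_0$ tends to $5/4-p/2>1-p/4$. The value is therefore $1-p/4$.
\end{proof}

The principal would like to offer $\theta_*$ a fair coin toss on $A$. She has to imitate the coin by an event, and some risk-averse type considers that event too likely. The use of Walsh functions for such a purpose goes back to Lyapunov's example of a vector measure with non-convex range; see \cite[Chapter IX]{DU}.

\section{The General Existence Problem}\label{sec:results}

\subsection{Lottery contracts}

Call a $\sigma$-algebra $\G\subset\F$ \emph{sufficient} if $e_a$, $e_p$, $\rho$ and the beliefs of all types are $\G$-measurable. For such $\G$, let $C(\G)$ be the set of $\G$-measurable probability kernels $\nu$ from $\Omega$ to $[0,1]$, modulo null sets. We read $\nu(\omega,\cdot)$ as a lottery over the agent's share of $e(\omega)$, and set
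\[
U((h,u),\nu):=E\Big[h\int u(es)\,\nu(\cdot,\mathrm ds)\Big],\qquad
V_\rho(\nu):=E\Big[\rho\int v(e-es)\,\nu(\cdot,\mathrm ds)\Big].
\]
A contract $x\in X$ is identified with the \emph{deterministic} kernel $\delta_{x/e}\in C(\F)$. Feasibility and the objective \eqref{eq:J} extend verbatim to maps $\Theta\to C(\G)$. For $\G=\F$ we call these maps \emph{lottery mechanisms}.

\begin{proposition}\label{prop:lottery}
Let $\G$ be sufficient. The problem over $C(\G)$ has a maximizer. If some uniformly distributed random variable on $(\Omega,\F,Q)$ is independent of $\G$, then the reinsurance problem has a solution, and the two values agree.
\end{proposition}

A mechanism $x:\Theta\to X$ is \emph{simple} if it is feasible, Borel and has finite range. This notion does not depend on $\rho$. In the two cases covered by the next result, lotteries can matter only for attainment.

\begin{proposition}\label{prop:value}
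If $\Theta$ is compact or $\KK$ is a singleton, the supremum of $J$ over simple mechanisms equals its maximum over feasible lottery mechanisms.
\end{proposition}

\subsection{The size of the type space and of the contract space}

The density character of a metric space is the least cardinality of a dense subset. Let $d(\Theta)$ be the density character, in the $L^1$-norm, of the set of beliefs that occur in $\Theta$. For a non-null event $A$, let $d(A)$ be the density character of $L^1(A)$, the space of integrable claims vanishing off $A$. Put
\[
m(Q):=\min\{d(A):A\in\F,\ Q(A)>0\}.
\]
This infinite cardinal is the least Maharam type that occurs in $Q$. The necessity half of our theorem holds for any data of the following kind.

\begin{assumption}\label{ass}
The endowments $e_a,e_p$ are positive constants. The functions $u_1,u_2\in\U$ are not affine transformations of each other on $[0,e]$. Either $v$ is strictly concave on $[0,e]$, or both $u_1$ and $u_2$ are.
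\end{assumption}

\begin{theorem}\label{thm:main}
For every infinite cardinal $\lambda$, the following are equivalent.
\begin{enumerate}[(a)]
\item $m(Q)>\lambda$.
\item Every reinsurance problem on $(\Omega,\F,Q)$ with $d(\Theta)\le\lambda$ has a solution.
\end{enumerate}
More precisely, fix any $\rho\in\D$ and any $e_a,e_p,u_1,u_2,v$ satisfying Assumption \ref{ass}. There is a problem without a solution that has these data, $\alpha=0$, uniformly bounded beliefs, $\Theta\subset\D\times\{u_1,u_2\}$ and $d(\Theta)\le m(Q)$. If $m(Q)=\aleph_0$, one can take $\Theta$ countable and compact, with a single prior that charges every type.
\end{theorem}

The space is called \emph{saturated} if $m(Q)>\aleph_0$. An example is the product of uncountably many fair coins. A weakly compact subset of a Banach space is weakly metrizable if and only if it is norm separable. So $Q$ is saturated if and only if the contract space is \emph{nowhere weakly metrizable}: for no non-null $A$ is $\{x1_A:x\in X\}$ metrizable in $\sigma(L^1,L^\infty)$. Since compact type spaces satisfy $d(\Theta)\le\aleph_0$, we obtain the following.

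\begin{corollary}\label{cor}
All reinsurance problems with a compact type space have a solution if and only if $Q$ is saturated. On every atomless probability space, some reinsurance problem with uniformly bounded beliefs and two utility functions has no solution.
\end{corollary}

\begin{remark}
Infinitely many types are needed for a counterexample. If $\Theta$ is finite, Lemma \ref{lem:chatter}, applied to quantile functions, replaces each lottery contract by a deterministic one that gives the same payoff to all parties. A solution then exists by Proposition \ref{prop:lottery}.
\end{remark}

\subsection{Generic beliefs of the principal}

By Theorem \ref{thm:main}, even a Bayesian principal may have no optimal mechanism. In contrast to Proposition \ref{prop:example}, a small change in her belief removes the difficulty, up to a null set of types.

\begin{theorem}\label{thm:generic}
Fix $e_a,e_p,v$ and $\Theta$, and let $\KK=\{\kappa\}$. There is a dense $G_\delta$ set $\D_0\subset\D$ with the following property. If $\rho\in\D_0$, every optimal lottery mechanism is deterministic on a Borel set $\Theta_0$ with $\kappa(\Theta_0)=1$, and its restriction solves the reinsurance problem with type space $\Theta_0$. In particular, if $\kappa$ charges every type, the original problem has a solution for all $\rho\in\D_0$.
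\end{theorem}

Neither compactness of $\Theta$ nor saturation is assumed. The idea is that a lottery can be imitated by betting on a finely divided event, or equally well on its complement. An optimal mechanism that randomizes thus yields two nearly optimal mechanisms whose state-contingent payoffs to the principal stay apart. For generic $\rho$ this is impossible.

\section{Applications}\label{sec:app}

\subsection{Private wealth}

Suppose that the agent is known to have logarithmic utility, but owns hidden wealth $w_1$ or $w_2$ outside the contract, where $0<w_1<w_2$. His possible utility functions are $u_i(z)=\ln(w_i+z)$. They satisfy Assumption \ref{ass} for all positive constant endowments and every $v\in\U$. On the Lebesgue interval, Theorem \ref{thm:main} gives a compact type space and a prior for which no optimal mechanism exists. Thus the existence theorem of \cite{BBH} does not extend to private wealth, however close $w_1$ and $w_2$ are.

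\subsection{Path-dependent contracts in a Brownian model}

Let $\F$ be generated by a Brownian motion $(W_t)_{t\le T}$. In \cite[Section 4.2]{BBH}, types are described by densities that depend only on $W_T$. Consider a reinsurance problem in which all beliefs and endowments have this property, so that $\G=\sigma(W_T)$ is sufficient. The Gaussian variable $2W_{T/2}-W_T$ is independent of $\G$. By Proposition \ref{prop:lottery}, a solution exists for any set of risk attitudes and any set of priors.

One might expect European claims, that is, functions of $W_T$, to be enough. If $\Theta$ is compact they do achieve the same supremum, by Proposition \ref{prop:lottery} and by Proposition \ref{prop:value} applied on $(\Omega,\G,Q)$. However, Theorem \ref{thm:main} on $(\Omega,\G,Q)$ gives a problem with compact $\Theta$ and one prior in which no European mechanism attains it. In that problem \emph{every} optimal mechanism contains a path-dependent contract, although all parties agree on the law of the path given $W_T$ and none is exposed to it.

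\section{Concluding Remarks}\label{sec:concl}

With a known utility function, any lottery can be replaced by its certainty equivalent in each state. With private risk attitudes this is no longer possible, and Theorem \ref{thm:main} determines when the state space is guaranteed to supply the lottery instead.

Two devices in the proof of Theorem \ref{thm:generic} have precedents. Deducing generic existence from smoothness of a value function, here in the form of strong exposure, is classical \cite{EL}. Protecting a menu against approximation errors by making its profitable items more attractive is the discounting argument of \cite{MP}. As our model has no quasilinear transfers, we mix with the contract that gives everything to the agent. The equivalence of stochastic and deterministic mechanisms in \cite{CHLS} is of a different nature, since it uses the types of other agents as a source of randomness.

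Our counterexamples choose the beliefs freely. They do not address models with ordered likelihood ratios or with monotonicity restrictions on indemnities. Proposition \ref{prop:example} is a single example, with a kinked utility function and a penalty, and we claim its stability only with respect to $\rho$. We do not know whether the null set in Theorem \ref{thm:generic} can be avoided in the existence statement.

\appendix

\section{Abstract Results}\label{app:A}

\subsection{Results from the literature}

\begin{enumerate}[(R1)]
\item \emph{Optimal mechanisms} \cite[Section 3]{BBH}. Let $C$ be a compact Hausdorff contract space and $\Theta$ a Hausdorff type space with Radon priors. Let the agent's utility be jointly continuous, and the principal's utility bounded and jointly upper semicontinuous. Suppose one contract is individually rational for all types. Then \eqref{eq:J} has a maximizer among the individually rational, incentive compatible maps $\Theta\to C$ whose payoff to the principal is Borel.

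\item \emph{Young measures} \cite{CRV}. The set $C(\G)$ is compact Hausdorff in the weakest topology that makes $\nu\mapsto E\int f(\cdot,s)\,\nu(\cdot,\mathrm ds)$ continuous for all $f\in L^1(\G;C[0,1])$. We write $\|f\|=E[\sup_s|f(\cdot,s)|]$.

\item \emph{Maharam's lemma} \cite[331B]{Fremlin}. Suppose every non-null $A\in\F$ contains an event that is not a.s.\ of the form $A\cap G$ with $G\in\G$. Then every event splits into two parts of equal conditional probability given $\G$. Repeated splitting gives a uniform random variable independent of $\G$.

\item \emph{Maharam's theorem} \cite[\S331]{Fremlin}. Let $A$ be non-null, with $d(A')=d(A)$ for all non-null $A'\subset A$. Then the measure algebra of $Q(\cdot\,|A)$ is isomorphic to that of fair coin tossing on $\{-1,1\}^{d(A)}$. The non-empty finite products of coordinates give a set $\W$ of $d(A)$ functions, equal to $\pm1$ on $A$ and to $0$ elsewhere, such that $\{1_A\}\cup\W$ is an orthogonal basis of $L^2(A)$.

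\item \emph{Strong exposure} (\cite{Bourgain}; see also \cite[Chapter 5]{BL}). Let $\mathcal M$ be a non-empty weakly compact convex subset of a Banach space $Y$. A functional $\rho\in Y^*$ strongly exposes $\mathcal M$ if all maximizing sequences for $\rho$ in $\mathcal M$ converge in norm to the same point. These functionals form a dense $G_\delta$ subset of $Y^*$.
\end{enumerate}

\subsection{Purification of finitely many integrals}

The following is a version of the theorem in \cite{DWW}.

\begin{lemma}\label{lem:chatter}
Let $f:\Omega\times(0,1)\to\RR^n$ be jointly measurable and bounded in norm by an integrable function of $\omega$. There is a random variable $Z$ with values in $(0,1)$ such that $E[f(\cdot,Z)]=\int_0^1E[f(\cdot,z)]\dd z$.
\end{lemma}

\begin{proof}
The mean of an integrable random vector lies in the convex hull of its range. So the right side is a finite convex combination $\sum_i p_iE[f(\cdot,z_i)]$. Lyapunov's theorem gives a partition $(\Omega_i)$ with $E[1_{\Omega_i}f(\cdot,z_j)]=p_iE[f(\cdot,z_j)]$ for all $i,j$. Put $Z=z_i$ on $\Omega_i$.
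\end{proof}

\section{Proofs}\label{app:B}

For $\theta=(h,u)$ put $f_\theta(\omega,s)=h(\omega)u(e(\omega)s)$. If $u_n\to u$ in $\U$, concavity and monotonicity give $|u_n(z)|\le c(1+z)$ with $c$ independent of $n$. By dominated convergence, $\theta\mapsto f_\theta$ is continuous for the norm in (R2). Moreover,
\begin{equation}\label{eq:equi}
|U(\theta,\nu)-U(\theta',\nu)|\le\|f_\theta-f_{\theta'}\|\qquad\text{for all }\nu .
\end{equation}
We write $q_\nu(\omega,z)=\min\{s:\nu(\omega,[0,s])\ge z\}$, $z\in(0,1)$, for the quantile function of $\nu$. It is jointly measurable.

\begin{proof}[Proof of Proposition \ref{prop:lottery}]
By (R2) and \eqref{eq:equi}, $C(\G)$ is compact, $U$ is jointly continuous and $V_\rho$ is bounded and continuous. The contract $e_a$ is individually rational for all types, and tight measures on the metrizable space $\Theta$ are Radon. So (R1) gives a maximizer.

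Send $x\in X$ to the conditional law of $x/e$ given $\G$. As $\G$ is sufficient, this map $X\to C(\G)$ preserves $V_\rho$ and every $U(\theta,\cdot)$. If $Z$ is uniform and independent of $\G$, the map is onto, since it sends $e\,q_\nu(\cdot,Z)$ to $\nu$. Hence every feasible mechanism in either problem has a feasible counterpart in the other with the same payoffs.
\end{proof}

For the proof of Theorem \ref{thm:main} we first locate a lottery. Under Assumption \ref{ass}, put $w(z)=v(e-z)$ and, for $a,b>0$,
\[
\ell_{a,b}:=w+au_1-bu_2,\qquad M(a,b):=\operatorname*{arg\,max}_{[0,e]}\ell_{a,b}.
\]

\begin{lemma}\label{lem:gap}
After interchanging $u_1$ and $u_2$ if necessary, there are $a_0,b_0>0$ and points $z^-<z^+$ of $M(a_0,b_0)$ such that $M(a_0,b_0)\cap(z^-,z^+)=\emptyset$.
\end{lemma}

\begin{proof}
The function $\phi=u_1\circ u_2^{-1}$ on $[u_2(0),u_2(e)]$ is continuous, strictly increasing and not affine. The inverse of an increasing concave function is convex, so $\phi$ and $\phi^{-1}$ are not both concave. We may thus assume that $\phi$ is not concave. Denote concave envelopes by a hat. Recall that each point on the graph of the envelope of a continuous function is a convex combination of two points on the graph of the function.

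Pick $c$ with $\phi(c)<\hat\phi(c)$. Then $c$ is an interior point and $\hat\phi(c)<\phi(u_2(e))$. For large $a_0$, the function $\psi=\phi+a_0^{-1}w\circ u_2^{-1}$ is uniformly close to $\phi$, so
\[
\psi(c)<\hat\psi(c)<\psi(u_2(e)).
\]
Let $\beta$ be a supergradient of $\hat\psi$ at $c$. The second inequality gives $\beta>0$. By the first, $c'\mapsto\psi(c')-\beta c'$ attains its maximum on both sides of $c$, but not at $c$. With $b_0=a_0\beta$, the closed set $M(a_0,b_0)$ omits $u_2^{-1}(c)$ and has points on both sides of it. Let $z^\pm$ be the nearest such points.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Assume (a), and let $d(\Theta)\le\lambda$. Let $\G$ be generated by the null sets, by $e_a,e_p,\rho$, and by an $L^1$-dense set of at most $\lambda$ of the beliefs. Then $\G$ is sufficient, and $L^1(\G)$ has density character at most $\lambda$. If all subevents of a non-null event $A$ were a.s.\ of the form $A\cap G$ with $G\in\G$, we would have $d(A)\le\lambda$, contrary to (a). So (R3) applies, and Proposition \ref{prop:lottery} gives (b).

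It remains to construct the counterexample, which also shows that (b) implies (a). Replacing $Q$ by $\rho\,\mathrm dQ$ does not change $m(Q)$, so we take $\rho=1$. To return to the original measure, multiply all beliefs below by $\rho$; this preserves boundedness and compactness. Label $u_1,u_2$ and choose $a_0,b_0,z^\pm$ as in Lemma \ref{lem:gap}. Normalize $u_1(e_a)=u_2(e_a)=0$, so that all reservation utilities vanish, and put $\bar u_i=(u_i(z^-)+u_i(z^+))/2$.

For $t\ge0$, let $y(t)$ be the maximizer of $w+tu_2$ on $[0,e]$. It is unique, by strict concavity if $t>0$ and by strict monotonicity if $t=0$. The function $y$ is continuous and nondecreasing, with $y(0)=0$ and $y(t)\to e$ as $t\to\infty$.

There will be one type $\theta_*$ with utility $u_1$, and many types with utility $u_2$ who are tempted by his contract. We divide $\Omega$ into four events. The lottery will be needed on $A_0$. The event $A_1$ makes the contract of $\theta_*$ tempting, $A_2$ keeps $\theta_*$ away from the other contracts, and $A_3$ makes his participation constraint bind.

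\medskip\noindent\emph{Step 1: constants.}
The function $(a,b)\mapsto\max\ell_{a,b}$ is convex, and $(u_1(z),-u_2(z))$ is a subgradient for every $z\in M(a,b)$. So if one of $a,b$ is fixed, $M(a,b)$ is a singleton for all but countably many values of the other. Choose $a_1$ large and $a_3>0$ small, so that
\[
M(a_1,b)\subset(e_a,e]\quad(0<b\le1),\qquad M(a_3,b)\subset[0,e_a/2]\quad(0<b\le a_3),
\]
and so that $M(a_1,1)$ is a singleton $\{z_1\}$. Fix a non-null event $B$ with $d(B)=m(Q)$. Choose $\pi_0\in(0,Q(B)]$ so small that
\[
I:=\pi_0a_0\bar u_1+a_1u_1(z_1)>0,\qquad R:=\pi_0b_0\bar u_2+u_2(z_1)>0 .
\]
Put $\pi_1=1$, and choose $\pi_2$ so large that
\begin{equation}\label{eq:pi2}
(\pi_0a_0+a_1)u_1(e)+\pi_2a_1u_1(e_a/2)<0 .
\end{equation}
Let $\underline b=\min\{b_0/2,1\}$. Since $\bar u_2<u_2(e)$, there is $\bar t>0$ with $(\pi_0b_0+1)u_2(y(\bar t\,\underline b))>R$.

Consider $0<\delta\le\min\{1,a_3\}$ such that $M(a_1,\delta)=\{z_2\}$ and $M(a_3,\delta)=\{z_3\}$ are singletons. Define $\pi_3>0$ by
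\begin{equation}\label{eq:pi3}
I+\pi_2a_1u_1(z_2)+\pi_3a_3u_1(z_3)=0 .
\end{equation}
As $u_1(z_3)\le u_1(e_a/2)<0$, the number $\pi_3$ stays bounded when $\delta\to0$. Hence $R_\delta:=R+\delta(\pi_2u_2(z_2)+\pi_3u_2(z_3))$ tends to $R$. Fix such a $\delta$, small enough that
\begin{equation}\label{eq:delta}
0<R_\delta<(\pi_0b_0+1)u_2(y(\bar t\,\underline b))+\delta(\pi_2+\pi_3)u_2(0),\qquad y(\bar t\delta)\le e_a/2 .
\end{equation}

\medskip\noindent\emph{Step 2: types.}
Let $\Sigma=\pi_0+\pi_1+\pi_2+\pi_3$. Partition $\Omega$ into events $A_j$ with $Q(A_j)=\pi_j/\Sigma$ and $A_0\subset B$. From now on, $a$, $b$ and $\bar c$ denote the step functions
\[
\begin{array}{c|cccc}
 &A_0&A_1&A_2&A_3\\\hline
a&a_0&a_1&a_1&a_3\\
b&b_0&1&\delta&\delta\\
\bar c&\bar u_2&u_2(z_1)&u_2(z_2)&u_2(z_3)
\end{array}
\]
Put $r=E[b\bar c]=R_\delta/\Sigma>0$. Every non-null $A\subset A_0$ has $d(A)=m(Q)$, so (R4) gives a set $\W$ for $A_0$. Split it into non-empty sets $\W_1,\W_2,\dots$, taken to be singletons if $m(Q)=\aleph_0$. Let $H$ consist of $b$, said to have \emph{level} $0$, and of the functions
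\[
b(1\pm2^{-n}g),\qquad n\ge1,\ g\in\W_n,
\]
said to have level $n$. Every $k\in H$ satisfies $E[k1_{A_j}]=E[b1_{A_j}]$ for all $j$, and so $E[k\bar c]=r$. The types are $\theta_*=(a/E[a],u_1)$ and $(k/E[b],u_2)$ for $k\in H$. We call the latter type $k$. There are $m(Q)$ types, and their beliefs are uniformly bounded. If $m(Q)=\aleph_0$, then $H$ is a convergent sequence together with its limit, so $\Theta$ is compact.

\medskip\noindent\emph{Step 3: efficient contracts for the types in $H$.}
The function $t\mapsto E[k\,u_2(y(tk))]$ is continuous and depends on $k$ only through its level $n$. It is negative at $0$. It exceeds $r$ at $\bar t$, by \eqref{eq:delta} and because $k\ge\underline b$ on $A_0\cup A_1$. Choose $t_n\in(0,\bar t)$ at which it equals $r$. For $k$ of level $n$, put $t_k=t_n$ and $y_k=y(t_kk)$. Since $r>0$, we have $y(2t_n\|b\|_\infty)>e_a$, and hence $\inf_nt_n>0$. We claim that
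\begin{equation}\label{eq:IC}
E[a\,u_1(y_k)]<0,\qquad E[k'u_2(y_k)]\le E[k\,u_2(y_k)]=r\qquad(k,k'\in H).
\end{equation}
By \eqref{eq:delta}, $y_k\le e_a/2$ on $A_2\cup A_3$, so the first inequality follows from \eqref{eq:pi2}. For the second, let $k=b(1+\varsigma2^{-n}g)$ with $\varsigma=\pm1$. Then $u_2(y_k)=c_n+\beta_n\varsigma g$, where $c_n$ is constant on each $A_j$, and $\beta_n\ge0$ because $y$ is nondecreasing. Now $E[k'c_n]$ does not depend on $k'$, while orthogonality gives $E[k'\varsigma g]\le0<E[k\varsigma g]$ for $k'\ne k$. For $k=b$ the term in $g$ is absent. This proves \eqref{eq:IC}.

\medskip\noindent\emph{Step 4: priors and an upper bound.}
For $\mathbf g=(g_n)\in\prod_n\W_n$, let $\mu_{\mathbf g}$ be the probability on $H$ with mass $1/2$ at $b$ and mass $2^{-n-2}$ at each of $b(1\pm2^{-n}g_n)$. Its mean is $b$. Put
\[
\kappa_{\mathbf g}=\frac1N\Big(\delta_{\theta_*}+\frac1{t_k}\,\mu_{\mathbf g}(\mathrm dk)\Big),\qquad N=1+\sum_{n\ge0}\frac{2^{-n-1}}{t_n}<\infty .
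\]
Let $\KK$ consist of these measures, and let $\alpha=0$. They are countably supported, hence tight, and every type is charged by one of them. If $m(Q)=\aleph_0$, there is only one.

Consider a feasible mechanism that gives $x_*$ to $\theta_*$ and $x_k$ to type $k$. Then $E[au_1(x_*)]\ge0$ and $E[ku_2(x_k)]\ge E[ku_2(x_*)]$. Adding these constraints to the objective, the latter with weights $\mu_{\mathbf g}$, gives
\begin{align}
N\int V_\rho(x_\theta)\dd\kappa_{\mathbf g}
&\le E[\ell_{a,b}(x_*)]+\int\frac1{t_k}E\big[w(x_k)+t_kk\,u_2(x_k)\big]\dd\mu_{\mathbf g}\notag\\
&\le E[\max\ell_{a,b}]+r+\int\frac1{t_k}E[w(y_k)]\dd\mu_{\mathbf g}=:NJ^*.\label{eq:dual}
\end{align}
The second inequality is maximization state by state. The number $J^*$ does not depend on $\mathbf g$, since $E[w(y_k)]$ depends only on the level of $k$.

\medskip\noindent\emph{Step 5: the bound is not attained.}
If $J(x)=J^*$, both inequalities in \eqref{eq:dual} are equalities for every $\mathbf g$. Hence $x_*\in M(a,b)$ a.s., and for all $k\in H$ we have $x_k=y_k$ and
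\[
E[k\,u_2(x_*)]=E[k\,u_2(y_k)]=r=E[k\bar c].
\]
On $A_j$ with $j\ge1$ we have $x_*=z_j$, so $u_2(x_*)-\bar c$ vanishes off $A_0$. By the last display it is orthogonal to $1_{A_0}$ and to $\W$. It is therefore zero. Thus $u_2(x_*)=\bar u_2$ on $A_0$, which puts $x_*$ strictly between $z^-$ and $z^+$. This contradicts $x_*\in M(a_0,b_0)$ on $A_0$.

\medskip\noindent\emph{Step 6: the bound is the value.}
For $g\in\W_n$, let $x^g=z^\pm$ on $\{g=\pm1\}$ and $x^g=z_j$ on $A_j$ for $j\ge1$. Then $E[au_1(x^g)]=0$ by \eqref{eq:pi3}, and $u_2(x^g)=\bar c+\beta g$ with $\beta>0$. So $E[ku_2(x^g)]$ exceeds $r$ for $k=k^g:=b(1+2^{-n}g)$, and is at most $r$ for every other $k\in H$.

Give $x^g$ to $\theta_*$ and to $k^g$, and give $y_k$ to every other type $k$. By \eqref{eq:IC}, this mechanism is individually rational and incentive compatible. Its payoff is Borel: apart from two types, it depends only on the level, which is determined by the distance to type $b$. Since $x^g\in M(a,b)$ a.s., we have $E[\max\ell_{a,b}]=E[w(x^g)]-r$, and so
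\[
NJ^*=E[w(x^g)]+\int\frac1{t_k}E[w(y_k)]\dd\mu_{\mathbf g}.
\]
The payoff of our mechanism differs from $J^*$ only through the contract of $k^g$. Under every prior it is therefore at least
\[
J^*-\frac{2^{-n-2}}{Nt_n}\big(w(0)-w(e)\big),
\]
which tends to $J^*$ as $n\to\infty$. Together with Step 5, this shows that there is no solution.
\end{proof}

Proposition \ref{prop:value} and Theorem \ref{thm:generic} follow from one approximation lemma. We measure the randomness of $\nu\in C(\F)$ by
\[
\Delta(\nu):=\frac12E\iint|v(e-es)-v(e-es')|\,\nu(\cdot,\mathrm ds)\,\nu(\cdot,\mathrm ds')
=E\int_0^1(1-2z)\,v\big(e-e\,q_\nu(\cdot,z)\big)\dd z .
\]
The two expressions agree because $v(e-e\,q_\nu(\cdot,z))$ is nonincreasing in $z$. Clearly $\Delta(\nu)\ge0$, with equality if and only if $\nu$ is deterministic.

\begin{lemma}\label{lem:approx}
Let $\varphi$ be a feasible lottery mechanism, $K\subset\Theta$ non-empty and compact, $\gamma\ge0$ and $\eta>0$. There are $\zeta\in L^\infty$ with $\|\zeta\|_\infty\le1$ and simple mechanisms $x^+,x^-$ such that
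\[
V_{\rho\pm\gamma\zeta}(x^\pm_\theta)\ge V_\rho(\varphi_\theta)+\gamma\Delta(\varphi_\theta)-3\eta\qquad(\theta\in K).
\]
\end{lemma}

\begin{proof}
Put $\Psi=V_\rho+\gamma\Delta$. Then $0\le\Psi\le L:=(\|\rho\|_\infty+\gamma)E[v(e)]$. Let $\nu_0=\delta_{e_a/e}$, and let $\bar\nu=\delta_1$ be the contract that gives everything to the agent. The shortfall $S_\theta(\nu):=U(\theta,\bar\nu)-U(\theta,\nu)$ is positive unless $\nu=\bar\nu$. If some type receives $\bar\nu$, all do by incentive compatibility, and we take $x^\pm\equiv e$ and $\zeta=0$. Otherwise
\[
S^*(\theta):=S_\theta(\varphi_\theta)=\inf_{\theta'}S_\theta(\varphi_{\theta'})
\]
is positive, and it is continuous by \eqref{eq:equi}. Let $\sigma=\min_KS^*>0$. Choose $\tau>0$ with $\tau L\le1$ and $2\tau L^2\le\eta$, and put $\xi=\eta\tau\sigma/3$.

By \eqref{eq:equi} and the Arzel\`a--Ascoli theorem, the pairs $(S_{\cdot}(\nu)|_K,\Psi(\nu))$ form a totally bounded set for the uniform norm. So there is a finite set $F\subset\varphi(K)\cup\{\nu_0\}$, containing $\nu_0$, such that for each $\theta\in K$ some $\nu\in F$ satisfies
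\begin{equation}\label{eq:net}
S_\theta(\nu)\le S^*(\theta)+\xi,\qquad\Psi(\nu)\ge\Psi(\varphi_\theta)-\eta .
\end{equation}
Feasibility of $\varphi$ gives $S_\theta\ge S^*(\theta)$ on $F$. For $\nu\in F$, let
\[
\hat\nu=(1-\tau\Psi(\nu))\,\nu+\tau\Psi(\nu)\,\bar\nu .
\]
Then $S_\theta(\hat\nu)=(1-\tau\Psi(\nu))S_\theta(\nu)$. The first formula for $\Delta$ shows that
\begin{equation}\label{eq:loss}
\Psi(\hat\nu)\ge(1-\tau\Psi(\nu))^2\Psi(\nu)\ge\Psi(\nu)-\eta .
\end{equation}

Choose a finite $K_0\subset K$ such that every $f_\theta$, $\theta\in K$, is within $\xi/2$ of some $f_{\theta'}$, $\theta'\in K_0$. Apply Lemma \ref{lem:chatter} to the functions
\[
h\,u\big(e\,q_{\hat\nu}(\cdot,z)\big),\qquad\big(\rho+\gamma(1-2z)\big)\,v\big(e-e\,q_{\hat\nu}(\cdot,z)\big),\qquad(h,u)\in K_0,\ \nu\in F,
\]
together with their reflections under $z\mapsto1-z$. With the resulting $Z$, put
\[
\zeta=1-2Z,\qquad x^+(\nu)=e\,q_{\hat\nu}(\cdot,Z),\qquad x^-(\nu)=e\,q_{\hat\nu}(\cdot,1-Z).
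\]
For $\nu\in F$ and $\theta\in K$ we obtain
\begin{equation}\label{eq:match}
V_{\rho\pm\gamma\zeta}(x^\pm(\nu))=\Psi(\hat\nu),\qquad|S_\theta(x^\pm(\nu))-S_\theta(\hat\nu)|\le\xi .
\end{equation}

Fix a sign. Let every type in $\Theta$ take his best contract in $\{x^\pm(\nu):\nu\in F\}$, with ties broken by a fixed order on $F$. This defines a Borel, incentive compatible mechanism $x^\pm$. It is individually rational because $x^\pm(\nu_0)\ge e_a$. Suppose that $\theta\in K$ takes $x^\pm(\nu')$, and let $\nu$ be as in \eqref{eq:net}. Then
\[
(1-\tau\Psi(\nu'))S^*(\theta)\le S_\theta(\hat\nu')\le S_\theta(\hat\nu)+2\xi\le(1-\tau\Psi(\nu))S^*(\theta)+3\xi .
\]
Hence $\Psi(\nu')\ge\Psi(\nu)-3\xi/(\tau\sigma)=\Psi(\nu)-\eta$. The claim follows from \eqref{eq:net}, \eqref{eq:loss} and \eqref{eq:match}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:value}]
Simple mechanisms are feasible lottery mechanisms. Conversely, apply Lemma \ref{lem:approx} with $\gamma=0$ to an optimal lottery mechanism. If $\Theta$ is compact, take $K=\Theta$. If $\KK=\{\kappa\}$, take $\kappa(K)$ close to $1$ and use the boundedness of $V_\rho$.
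\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:generic}]
We may take $\alpha(\kappa)=0$. For a simple mechanism $x$, let $Y_x=\int v(e-x_\theta)\dd\kappa(\theta)\in L^1$, which is a finite sum. Let $\mathcal M$ be the closed convex hull of all $Y_x$. It does not depend on $\rho$. It lies in the order interval $[0,v(e)]$, so it is weakly compact. By Proposition \ref{prop:value}, for $\rho\in\D$ the optimal payoff from lottery mechanisms is
\[
\Pi(\rho):=\max_{Y\in\mathcal M}E[\rho Y].
\]

Let $\D_0$ be the set of $\rho\in\D$ that strongly expose $\mathcal M$. By (R5) it is a $G_\delta$ in $\D$. It is also dense. Indeed, densities bounded away from zero are dense in $\D$. By (R5), each of them is a limit of positive strongly exposing functionals, and these remain strongly exposing after normalization.

Fix $\rho\in\D_0$ and an optimal lottery mechanism $\varphi$. Let $\bar\Delta$ be the upper $\kappa$-integral of $\theta\mapsto\Delta(\varphi_\theta)$. Apply Lemma \ref{lem:approx} with $\gamma=1/n$. All terms in its conclusion are bounded, uniformly in $K$ and in $\eta\le1$, and all except possibly $\Delta(\varphi_\theta)$ are Borel in $\theta$. Taking $\eta$ and $1-\kappa(K)$ small and integrating, we find $Y_n^\pm\in\mathcal M$ and $\|\zeta_n\|_\infty\le1$ with
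\[
E\big[(\rho\pm\zeta_n/n)\,Y_n^\pm\big]\ge\Pi(\rho)+\frac{\bar\Delta}n-\frac1{n^2}.
\]
Since $\mathcal M$ is bounded, both $(Y_n^+)$ and $(Y_n^-)$ are maximizing sequences for $\rho$. By strong exposure, $\|Y_n^+-Y_n^-\|_1\to0$. On the other hand, adding the two inequalities and using $E[\rho Y_n^\pm]\le\Pi(\rho)$ gives
\[
\|Y_n^+-Y_n^-\|_1\ge E[\zeta_n(Y_n^+-Y_n^-)]\ge2\bar\Delta-\frac2n .
\]
Thus $\bar\Delta=0$, and $\varphi$ is deterministic on a Borel set $\Theta_0$ of full measure.

The restriction of $\varphi$ to $\Theta_0$ is feasible and earns $\Pi(\rho)$. Any simple mechanism on $\Theta_0$ extends to a simple mechanism on $\Theta$, by letting the remaining types choose between its contracts and $e_a$. It therefore earns at most $\Pi(\rho)$. Since $\kappa$ is still tight on $\Theta_0$, Proposition \ref{prop:value} applies there and shows that the restriction of $\varphi$ is optimal.
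\end{proof}

\end{document}
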